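# Nonlinear Representation Learning from Two Examples per Task: Tractable under Smooth Covariate Shift, Hard under Rough Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Diverse tasks with linear heads carry enough information to learn a shared nonlinear representation. For general covariates, however, this is known only through an empirical risk minimizer that may take exponential time to compute. We study the computational problem for representations of any width whose coordinates are piecewise linear with a bounded number of pieces. These include ReLU layers and features computed by small deep networks. A single task in this class is cryptographically hard to learn. We show that task diversity brings the cost down to quasi-polynomial time.

Our algorithm, `Lift, De-bias & Whiten` (`LDW`), uses scalar labels, needs two nearly independent examples per task, and requires no initialization. The covariates may be temporally dependent and follow an arbitrary bounded distribution, reweighted for each task by an unknown smooth function. Some restriction on the reweighting is necessary. If the task densities may differ by arbitrary factors in $1\pm r^{-0.49}$, where $r$ is the width, the problem is as hard as Learning with Errors, even with known and perfectly diverse heads.

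## 1 Introduction

Pretraining rests on the idea that many related tasks reveal features which no single task could. The standard model of this idea is
$$
\mathbb E\big[y^{(t)}_i\mid x^{(t)}_i\big]=f_t^\top h\big(x^{(t)}_i\big),\qquad i=1,\dots,N,\quad t=1,\dots,T,
$$
where the representation $h:\mathbb R^d\to\mathbb R^r$ is shared and the heads $f_t$ are task-specific. If the heads are diverse, empirical risk minimization (ERM) learns $h$ at a rate governed by $NT$ [1, 2]. This remains true when the covariates are dependent and differ across tasks [3].

Much less is known about algorithms. For linear $h$, Zhang, Toso, Anderson and Matni [4] found that mildly non-isotropic covariates can defeat alternating minimization-descent, and repaired it by de-biasing and whitening. They asked whether nonlinear representations can also be learned efficiently from such data, with guarantees that still scale jointly in $N$ and $T$.

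The difficulty is that a single task is now a neural network under an arbitrary input distribution, which is hard to learn [5]. A successful algorithm must therefore use the other tasks to save computation as well as data. It must do so although no input is ever labeled by two tasks.

**Contributions:**

- We give a quasi-polynomial-time algorithm for piecewise-linear representations of any width. It makes no Gaussianity, symmetry or non-degeneracy assumption on the covariates. Beyond two nearly independent examples per task, it needs only the product $NT$ to be large.
- We show that covariate shift is a computational barrier. Shifts that vanish as the width grows, and that are harmless to ERM, make the problem as hard as Learning with Errors (LWE).
- For ReLU layers, we show that the transition occurs at inverse-polynomial shift. One such level is tolerated in quasi-polynomial time, and a larger one is LWE-hard.

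**Theorem 1 (main results, informal).** *Let $h$ have polynomial width, polynomially bounded weights, and $O(1)$ linear pieces per coordinate. Let the task diversity be at least inverse-polynomial.*

*(a) Suppose the tasks share an arbitrary covariate law, up to unknown smooth and bounded reweightings. Then $h$ can be learned to error $\varepsilon$ in time $\exp(\mathrm{polylog}(d/\varepsilon))$, once $NT$ is of that order and each task has two nearly independent examples.*

*(b) If the reweightings are arbitrary functions with values in $1\pm r^{-0.49}$, learning is LWE-hard.*

The question in [4] thus has a negative answer in full generality, assuming LWE is hard. Under smooth shift it has a positive answer, with quasi-polynomial in place of polynomial time.

### 1.1 Related Work

**Multi-task linear regression:** Sharp rates and efficient methods are available in many regimes [4, 6, 7, 8]. Multiplying the labels of two examples from one task is a known way to obtain unbiased second moments [6, 9, 10]. We apply it repeatedly, to features built from the previous estimate.

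**Nonlinear representations:** The guarantees in [1, 2, 3] concern ERM. Collins et al. [11] analyze gradient-based pretraining with Gaussian inputs and a number of tasks exponential in $r$. Meunier et al. [12] assume that the features lie in a fixed kernel space. Kernel methods for ReLUs under arbitrary distributions have bounds exponential in $1/\varepsilon$ [13].

Two-layer networks with full-rank vector outputs are learnable in polynomial time under Gaussian or symmetric inputs [14, 15]. So are networks with positive output weights under Gaussian inputs [16, 17]. We know of no earlier subexponential algorithm for the scalar-label multi-task problem with general covariates.

**Calibration and polynomial methods:** Our potential argument follows multicalibration boosting [18], with the matching loss of [19]. Polynomial and kernel calibration tests appear in [20, 21, 22]. Calibration has been used to learn single-index models [23] and to adapt to covariate shift [24]. Our kernel is from [25] and was used recursively in [26].

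Our certificate starts from Newman's polynomials [27] and the construction of Beigel, Reingold and Spielman [28]. Used directly, as in [29], these give degrees that grow with the number of units. Here the degree depends on the width only through its logarithm.

**Hardness:** Our reduction borrows periodic ridge functions [30], the passage from LWE to Gaussian inputs [31], and rejection sampling of LWE examples [32]. What we add is a perfectly diverse family of tasks whose learnable components are all cancelled by a vanishing shift.

## 2 Problem Formulation

**Notation:** We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_F$ for the Hilbert–Schmidt norm, and $\top$ for adjoints. For a polynomial $\pi$, let $\|\pi\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative and bounds $|\pi|$ on $[-1,1]^m$. Running times count real arithmetic operations, with eigendecomposition at polynomial cost.

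For $u$ in the unit ball of a Hilbert space, set
$$
\psi(u)=\bigoplus_{i\ge0}2^{-(i+1)/2}u^{\otimes i},\qquad\text{so that}\qquad \langle\psi(u),\psi(u')\rangle=\frac1{2-\langle u,u'\rangle},\quad \|\psi(u)\|\le1 .
$$
For a function $\ell$ on the unit ball of $\mathbb R^d$, let $\|\ell\|_{\mathcal K}$ be the least $\|\theta\|$ with $\ell=\langle\theta,\psi(\cdot)\rangle$. An affine function $w^\top x+c$ has norm at most $2(\|w\|+|c|)$.

**Regression Model.** Task $t$ provides a stationary trajectory $Z_i=(x_i,y_i)$, $i\le N$, independent of the other tasks. We assume
$$
\|x_i\|\le1,\qquad \mathbb E[y_i\mid x_i]=\mu_t(x_i):=f_t^\top h(x_i),\qquad \mathbb E[y_i^2\mid x_i]\le1 .
$$
The noise is otherwise arbitrary, so binary labels are allowed. Dependence is measured by
$$
\beta(\tau)=\max_t\sup_i\ \mathbb E\,\big\|\mathbb P(Z_{i+\tau}\in\cdot\mid Z_1,\dots,Z_i)-\mathbb P(Z_1\in\cdot)\big\|_{\rm tv}.
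$$
Let $P_t$ be the covariate law of task $t$, let $\bar P=\frac1T\sum_tP_t$, and let $\rho_t=dP_t/d\bar P$. We write $\mathbb E_x$ for expectation over $x\sim\bar P$. Pointwise conditions on $x$ need only hold $\bar P$-almost surely.

**Multi-Task Representation Recovery.** Fix bounds $B,R\ge2$. A *lattice function* is one built from its arguments using $\max$ and $\min$.

**Assumption 1 (features with $m$ pieces).** The width satisfies $r\le B$. Each coordinate $h_j$ is a lattice function of $m\ge 2$ functions $\ell_{j1},\dots,\ell_{jm}$ with $|\ell_{jl}(x)|\le B$ and $\|\ell_{jl}\|_{\mathcal K}\le R$.

ReLU and leaky ReLU units have $m=2$. Every continuous piecewise-affine function is a lattice function of its affine pieces [33]. Hence each $h_j$ may be a ReLU network of any depth with $O(1)$ units. Polynomial pieces are also allowed.

**Assumption 2 (task diversity).** $\Lambda:=\frac1T\sum_tf_tf_t^\top\succeq B^{-1}I_r$.

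**Assumption 3 (covariate shift with rough part $\delta$).** We have $B^{-1}\le\rho_t\le B$. For some $\delta\in[0,1]$ there are functions $\omega_t$ with $\|\omega_t\|_{\mathcal K}\le R$ and $|\omega_t(x)\rho_t(x)-1|\le\delta$.

The learner knows neither $\rho_t$ nor $\omega_t$. Identical covariate laws satisfy Assumption 3 with $\omega_t=1$ and $\delta=0$, whatever the common law is.

**Definition 1 (representation error).** For a feature map $\Phi$ with $\|\Phi(x)\|\le1$, let
$$
\mathrm{err}(\Phi)=\sum_{j=1}^r\ \inf_{\|\theta\|\le B^2R}\mathbb E_x\big(h_j(x)-\langle\theta,\Phi(x)\rangle\big)^2 .
$$

A small error means that every true feature can be read from $\Phi$ by a linear head of polynomial norm.

## 3 Tractable Nonlinear Representation Learning

We first show in §3.1 that bounded density ratios alone do not permit efficient learning. We then describe the algorithm in §3.2 and its guarantees in §3.3.

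### 3.1 Perils of Rough Covariate Shift

Fix a modulus $10d\le q\le\mathrm{poly}(d)$ and a known symmetric law for an integer noise variable $e$, with $\mathbb Ee^2\le(q/20)^2$. *Binary-secret LWE* asks us to distinguish uniform samples from samples $(a,\langle a,s\rangle+e \bmod q)$. Here $a$ is uniform in $\mathbb Z_q^d$, and the secret $s$ is uniform in $\{0,1\}^d$. For suitable parameters of this kind, the problem is at least as hard as worst-case lattice problems in dimension $\Omega(d/\log d)$, under quantum reductions [34, 35].

**Theorem 2 (hardness).** *Let $d$ be large, let $r\ge10^6d^2$ be odd, and put $\delta=100d/\sqrt r$. There are explicit heads $f_1,\dots,f_T$, with $T\le4r^2$ and $\Lambda=\lambda I_r$ for some $\lambda\ge1/32$, and a family of instances with these heads, such that:*

1. *The data are iid within each task, with labels $\pm1$. Assumptions 1–3 hold with $m=3$, affine pieces, $B,R\le\mathrm{poly}(r)$ and $\omega_t=1$. In particular, $|\rho_t-1|\le\delta$.*
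2. *Suppose a learner with sample access to all tasks runs in time $\mathcal T$. Suppose that on every instance, with probability at least $2/3$, it outputs a predictor $\hat\mu$, computable in time $\mathcal T$, with $\mathbb E_{P_1}(\hat\mu-\mu_1)^2\le10^{-3}$. Then binary-secret LWE can be solved with constant advantage in time $\mathrm{poly}(\mathcal T,r)$.*

*The same instances can be written with a single ReLU layer, so that $m=2$, and with $\Lambda\succeq I_r/(32r^4)$.*

The proof is in Appendix B. Taking $r\approx d^{101}$ gives Theorem 1(b). The family has fewer than $2^d$ members, so ERM succeeds with polynomially many samples. Every $P_t$ is within a factor $1\pm\delta$ of the same truncated isotropic Gaussian, so the covariates are already almost white.

### 3.2 A Task-Efficient Algorithm: `Lift, De-bias & Whiten`

Consider the responses of all tasks at a single input:
$$
g(x)=\frac1{B\sqrt T}\big(\rho_t(x)\mu_t(x)\big)_{t\le T}\in\mathbb R^T,\qquad \|g(x)\|\le1 .
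$$
We would like to regress $g$ on features $\Psi(x)$. This requires $C=\mathbb E_x[g\Psi^\top]$, whose rows cannot be estimated from two examples each. However, two independent examples from a uniformly random task satisfy
$$
\mathbb E\big[yy'\,\Psi(x)\Psi(x')^\top\big]=B^2\,C^\top C. \tag{1}
$$
So $C$, and with it the fitted function, can be estimated up to an isometry. The kernel features of the fit have the same inner products under every isometry. We can therefore append them to $\Psi$ and repeat.

To keep the fit bounded, we use
$$
H(v)=\max_{\|u\|\le1}\Big\{\langle u,v\rangle-\tfrac12\|u\|^2\Big\},\qquad \nabla H(v)=\mathrm{clip}(v):=\frac{v}{\max(1,\|v\|)} .
$$
The function $H$ is convex and increasing in $\|v\|$, and its gradient is 1-Lipschitz.

To *draw a pair*, choose $t$ uniformly and take the next two unused examples of that task among times $\tau,2\tau,\dots$. If the task has run out of examples, stop and return $\Phi_0$.

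> **Algorithm 1: `LDW`**
>
> **Input:** number of stages $S$, spacing $\tau$, bound $B$. Set $k=S^3$ and $n=k^4$.
>
> Start with $\phi_0=0$ and $\Psi_0$ empty. Throughout, $\Phi_s(x):=\psi(x)\otimes(1,\phi_s(x))/\sqrt2$.
>
> For $s=1,\dots,S$:
>
> 1. **Lift.** Set $\Psi_s(x)=\Psi_{s-1}(x)\oplus\psi(\Phi_{s-1}(x))$.
> 2. **De-bias.** Draw $n$ fresh pairs. Let $\hat M$ be the positive part of the symmetrization of $\frac1{nB^2}\sum_iy_iy_i'\Psi_s(x_i)\Psi_s(x_i')^\top$. Let $\hat C$ be the best rank-$k$ approximation of $\hat M^{1/2}$.
> 3. **Whiten.** Compute $\hat A$ within Hilbert–Schmidt distance $k^{-1/2}$ of the minimizer of
> $$\frac1n\sum_iH(A\Psi_s(x_i))-\langle A,\hat C\rangle+\frac12\|A\|_F^2 .$$
> Set $\phi_s(x)=\mathrm{clip}(\hat A\Psi_s(x))$.
>
> **Return** $\Phi=\Phi_s$ and $\phi=\phi_s$ for a uniformly random $s\in\{1,\dots,S\}$.

Without clipping, Step 3 would give $\hat A=\hat C(\hat\Sigma+I)^{-1}$, where $\hat\Sigma$ is the empirical second moment of $\Psi_s$. It is thus a regularized analogue of the whitening step in [4].

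The algorithm can be run entirely with kernels. The operators at stage $s$ live on the span of the $2n$ sampled feature vectors, and
$$
\langle\Psi_s(x),\Psi_s(x')\rangle=\sum_{u<s}\frac1{2-\langle\Phi_u(x),\Phi_u(x')\rangle},\qquad
\langle\Phi_u(x),\Phi_u(x')\rangle=\frac{1+\langle\phi_u(x),\phi_u(x')\rangle}{2(2-\langle x,x'\rangle)} .
$$
The objective in Step 3 is 1-strongly convex and $(S+1)$-smooth, so gradient descent solves it. Training, and evaluating the kernel of $\Phi$ at new points, take time $\mathrm{poly}(S,d)$.

### 3.3 Algorithm Guarantees

The analysis has two parts. First, the residual of `LDW` is nearly uncorrelated with every polynomial in its own output. Call the pairs *ideal* if they are iid and each consists of two independent examples from a uniformly random task.

**Proposition 3 (calibration).** *With ideal pairs, there is a random linear map $U$ into $\mathbb R^T$, with $\|U\|\le1$, such that*
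$$
\Gamma:=\mathbb E_x\big[(g(x)-U\phi(x))\,\psi(\Phi(x))^\top\big]\qquad\text{satisfies}\qquad \mathbb E\|\Gamma\|_F\le11/\sqrt S .
$$

Second, an inaccurate estimate of a feature always correlates with such a polynomial. If $\hat h_j$ estimates $h_j$, then $\hat h_j-h_j$ is a lattice function of the differences $\hat h_j-\ell_{jl}$. Put $a_2=1$ and $a_m=2^m$ for $m\ge3$.

**Lemma 4 (certificate).** *Let $\Theta$ be a lattice function of $m$ variables, let $\epsilon\in(0,\frac12]$, and let $L_0=\log_2(1/\epsilon)$. There is a polynomial $\pi$ with $\deg\pi\le c_mL_0^{a_m}$ and $\log\|\pi\|_1\le c_mL_0^{a_m+1}$ such that*
$$
(\Theta(b)+\zeta)\,\pi(b)\ge|\Theta(b)|-\epsilon\qquad\text{for all } b\in[-1,1]^m,\ |\zeta|\le\exp(-c_mL_0^{a_m}).
$$
*Here $c_m$ depends only on $m$.*

Uniformly approximating a ReLU requires degree of order $1/\epsilon$. The certificate is exponentially cheaper because it may be very large wherever its sign is correct. Task diversity lets the analysis apply it to one feature at a time, although the algorithm never separates the features.

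**Theorem 5 (main result).** *For every $m$ there is a constant $C_m$ with the following property. Let Assumptions 1–3 hold, let $\varepsilon\in(0,\frac12]$, and define*
$$
L=C_m\log^{a_m}(B/\varepsilon),\qquad K=(BR/\varepsilon)^L .
$$
*Suppose that*
$$
\delta\le e^{-L},\qquad \beta(\tau)\le1/K,\qquad N\ge2\tau,\qquad NT\ge\tau K .
$$
*Then `LDW` with $S=\lfloor K^{1/40}\rfloor$ runs in time $\mathrm{poly}(K,d)$ and returns $\Phi$ with $\mathbb E\,\mathrm{err}(\Phi)\le\varepsilon$.*

All proofs are in Appendix A. For iid data we may take $\tau=1$ and $N=2$. For geometrically mixing data, $\tau$ is the mixing time multiplied by $O(\log K)$, which is polylogarithmic.

**Remark 1 (ReLU layers).** For $m=2$, the cost is $(BR/\varepsilon)^{O(\log(B/\varepsilon))}\mathrm{poly}(d)$, and a rough shift of size $(\varepsilon/B)^{O(1)}$ is tolerated. Theorem 2 with $r\approx d^4$ gives hardness at $\delta=B^{-c}$ for a constant $c>0$. The inverse-polynomial form of the tolerance is therefore necessary, assuming LWE has no quasi-polynomial algorithm.

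**Remark 2 (large smooth shifts).** Let $dP_t\propto e^{p_t}d\nu$, where $\nu$ is arbitrary and $p_t(x)=\theta_t^\top x+x^\top A_tx$ is unknown. Suppose $\|\theta_t\|,\|A_t\|_F\le R_0$ with $R_0\ge 1$, and $|p_t|\le\frac14\log B$ on the support of $\nu$. Then $1/\rho_t=\frac1T\sum_{t'}dP_{t'}/dP_t$ lies in $[1/B,B]$.

Truncating each exponential at order $O(L)$ gives Assumption 3 with $\delta=e^{-L}$ and $\|\omega_t\|_{\mathcal K}\le(BR_0)^{O(L)}$. Since $L$ does not depend on $R$, the cost stays quasi-polynomial. Tasks may thus have different means and covariances, with polynomially large density ratios.

**Remark 3 (output dimension).** If the covariate laws are identical, $C$ has rank at most $r$, and Step 2 may truncate at rank $r$. Then $\phi$ is $r$-dimensional, and the heads in Theorem 5 act on $\phi$ alone, with norm at most $B^{3/2}$.

**Corollary 6 (transfer).** *In the setting of Theorem 5, consider a new task with head $\|f_0\|\le1$ and covariate law $P_0\le B\bar P$. From $N'$ iid examples, projected stochastic gradient descent on $\Phi$ returns $\hat\mu$ with*
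$$
\mathbb E\,\mathbb E_{P_0}\big(\hat\mu-f_0^\top h\big)^2\le B\varepsilon+4B^6R^2/\sqrt{N'} .
$$

## 4 Discussion and Future Work

For piecewise-linear representations, task diversity saves computation: it turns a problem that is LWE-hard for one task into a quasi-polynomial one. This benefit survives temporal dependence, very small tasks and large smooth shifts. Unlike the statistical benefit, it can be destroyed by a vanishing rough shift.

Three gaps remain. We have neither a polynomial-time algorithm nor a matching quasi-polynomial lower bound. Our error decreases with $NT$, but much more slowly than the ERM rate, and the exponents are too large for practical use. Finally, the exponent of the critical shift in Remark 1 is undetermined.

## A Theoretical Analysis of `LDW`

### A.1 Bounding the Calibration Error (Proposition 3)

Fix a stage $s$ and condition on the earlier batches. Then $\Psi=\Psi_s$ is fixed and $\|\Psi(x)\|^2\le S$. Let $C=\mathbb E_x[g\Psi^\top]$ and $M=C^\top C$. Row $t$ of $C$ is $\mathbb E_{P_t}[\mu_t\Psi^\top]/(B\sqrt T)$, which proves (1).

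Write $C=U_sM^{1/2}$, where $U_s$ is isometric on the range of $M^{1/2}$ and zero on its orthogonal complement. For Hilbert–Schmidt operators $A$ and $X$, define
$$
J(A;X)=\mathbb E_xH(A\Psi)-\langle A,X\rangle+\tfrac12\|A\|_F^2 .
$$

**The unknown isometry.** Let $A^\circ$ minimize $J(\cdot\,;M^{1/2})$, and put $\phi_s^\circ=\mathrm{clip}(A^\circ\Psi)$. Composing $A$ with the projection onto the range of $M^{1/2}$ does not increase $J$. By uniqueness, the range of $A^\circ$ lies in that space. Hence $\mathrm{clip}(U_sA^\circ\Psi)=U_s\phi^\circ_s$.

The optimality condition for $A^\circ$ is
$$
\mathbb E_x[\phi_s^\circ\Psi^\top]+A^\circ=M^{1/2}. \tag{2}
$$
Multiplying (2) by $U_s$ shows that $U_sA^\circ$ minimizes $J(\cdot\,;C)$.

**Estimation.** By (1), the symmetrized summands in Step 2 have mean $M$. Their Hilbert–Schmidt norms have second moment at most $S^2$. Taking the positive part is a projection onto a convex set containing $M$, so $\mathbb E\|\hat M-M\|_F\le S/\sqrt n$.

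Let $\xi=\|\hat M^{1/2}-M^{1/2}\|$. The inequality $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ for $X,Y\succeq0$ gives $\mathbb E\xi\le\sqrt S/k$.

The nuclear norm of $C$ is at most $\mathbb E_x\|g\|\|\Psi\|\le\sqrt S$. So the rank-$k$ truncation $X_k$ of $M^{1/2}$ satisfies
$$
\|X_k-M^{1/2}\|\le\sqrt S/k,\qquad \|X_k-M^{1/2}\|_F\le\sqrt{S/k}.
$$
Weyl's inequality gives $\|\hat C-X_k\|\le2\xi+2\sqrt S/k$, and $\hat C-X_k$ has rank at most $2k$. Therefore
$$
\mathbb E\|\hat C-M^{1/2}\|_F\le(4\sqrt2+1)\sqrt{S/k}\le7\sqrt{S/k}. \tag{3}
$$
In the setting of Remark 3, truncation at rank $r\le k$ has error at most $2\sqrt{2r}\,\xi$, so (3) still holds.

By (2), the gradient of the empirical objective at $A^\circ$ equals
$$
\Big(\frac1n\sum_i\phi_s^\circ(x_i)\Psi(x_i)^\top-\mathbb E_x[\phi_s^\circ\Psi^\top]\Big)+\big(M^{1/2}-\hat C\big).
$$
The $x_i$ are iid from $\bar P$, so the first term has expected norm at most $\sqrt{S/n}$. Strong convexity, (3) and the optimization tolerance give $\mathbb E\|\hat A-A^\circ\|_F\le9\sqrt{S/k}$. Since $k=S^3$,
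$$
\mathbb E\sup_x\|\phi_s(x)-\phi_s^\circ(x)\|\le9/\sqrt S. \tag{4}
$$

**Progress.** Let $J_s$ be the minimum of $J(\cdot\,;C)$ at stage $s$, and define $\Psi_{S+1}$ and $J_{S+1}$ in the same way. Taking $A=0$ gives $J_s\le0$. Since $H(v)\ge\langle g(x),v\rangle-\frac12$, we also have $J_s\ge-\frac12$.

Let $\Gamma_s^\circ=\mathbb E_x[(g-U_s\phi_s^\circ)\psi(\Phi_s)^\top]$. At stage $s+1$, evaluate the objective at the block operator $[\,U_sA^\circ,\ \frac12\Gamma_s^\circ\,]$. Smoothness of $H$ and $\|\psi\|\le1$ give
$$
J_{s+1}\le J_s+\big(-\tfrac12+\tfrac18+\tfrac18\big)\|\Gamma_s^\circ\|_F^2=J_s-\tfrac14\|\Gamma_s^\circ\|_F^2 .
$$
This holds for every realization of $\Phi_s$, so estimation errors do not accumulate across stages. Summing gives $\sum_{s\le S}\|\Gamma_s^\circ\|_F^2\le2$.

Take $U=U_s$ for the returned stage. Together with (4), this gives $\mathbb E\|\Gamma\|_F\le(\sqrt2+9)/\sqrt S\le 11/\sqrt S$. ∎

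### A.2 Constructing the Certificate (Lemma 4)

A lattice function is monotone and always equals one of its arguments. It also commutes with any nondecreasing map applied to all coordinates. Constants in this subsection depend only on $m$.

**Step 1: the correct sign away from zero.** For $\eta\in(0,\frac12]$, define
$$
p(u)=\prod_{i=0}^{\lceil\log_2(1/\eta)\rceil}(1+2^iu)^{2m},\qquad
Q_\eta(b)=2\sum_{\sigma\in\{\pm1\}^m}\Theta(\sigma)\prod_{l=1}^mp(\sigma_lb_l).
$$
We have $p\ge0$ and $p(u)+p(-u)\ge1$. If $u\in[\eta,1]$, some $2^iu$ lies in $[1,2]$, so $p(-u)\le9^{-m}p(u)$.

Let the $\sigma_l$ be independent signs, with $\mathbb P(\sigma_l=\pm1)$ proportional to $p(\pm b_l)$. Then
$$
Q_\eta(b)=2\,\mathbb E[\Theta(\sigma)]\prod_l\big(p(b_l)+p(-b_l)\big).
$$
Suppose $\Theta(b)\ge\eta$. With probability at least $1-m9^{-m}\ge\frac34$, every index with $b_l\ge\eta$ has $\sigma_l=1$. On that event $\Theta(\sigma)=1$, so $Q_\eta(b)\ge1$. In the same way, $\Theta(b)\le-\eta$ implies $Q_\eta(b)\le-1$.

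Moreover, $\deg Q_\eta=O(\log(1/\eta))$ and $\log\|Q_\eta\|_1=O(\log^2(1/\eta))$.

**Step 2: damping near zero.** Where $|\Theta|<\eta$, the polynomial $Q_\eta$ may be large and have the wrong sign. We control this region according to how many coordinates of $b$ are small.

Let $d_1\le\dots\le d_m$ be the sorted values of $|b_l|$. Put $E_0=0$ and $E_i=\min(|\Theta|,d_i)$, so that $E_1=d_1$ and $E_m=|\Theta|$. Define
$$
D_i(b)=\sum_{|I|=m-i+1}\ \prod_{l\in I}b_l^2,\qquad\text{which satisfies}\qquad d_i^{2m}\le D_i\le2^md_i^2 .
$$
For the upper bound, every $I$ contains one of the $i$ smallest coordinates. For the lower bound, take the largest $m-i+1$ coordinates.

Given $\alpha\in(0,\frac12]$, let $\eta=2^{-m}\alpha^{m+1}$. Let $\kappa$ be the least positive integer with $\alpha^\kappa\|Q_\eta\|_1\le1$, and set
$$
\pi_{i,\alpha}=(D_i/\alpha^{2m})^\kappa\,Q_\eta .
$$
Then $\kappa$ and $\deg\pi_{i,\alpha}$ are $O(\log(1/\alpha))$, and $\log\|\pi_{i,\alpha}\|_1=O(\log^2(1/\alpha))$. There are three cases.

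- **(i)** If $|\Theta|\ge\eta$, then $\Theta\pi_{i,\alpha}\ge0$. If also $d_i\ge\alpha$, then $\Theta\pi_{i,\alpha}\ge|\Theta|$.
- **(ii)** If $|\Theta|<\eta$ and $d_i\le\eta$, then $D_i/\alpha^{2m}\le\alpha$, so $|\pi_{i,\alpha}|\le1$.
- **(iii)** If $|\Theta|<\eta<d_i$, then $i\ge2$ and $|\Theta|=E_{i-1}$, because $|\Theta|$ is one of the $|b_l|$.

Since $2\eta\le\alpha$, in every case
$$
\Theta\,\pi_{i,\alpha}+\|\pi_{i,\alpha}\|_1E_{i-1}\ge E_i-\alpha. \tag{5}
$$

**Step 3: telescoping.** Set $\lambda_m=1$. For $i=m,\dots,1$, define
$$
\alpha_i=\frac{\epsilon}{2m\lambda_i},\qquad \lambda_{i-1}=\lambda_i\max(1,\|\pi_{i,\alpha_i}\|_1).
$$
Let $\pi=\sum_i\lambda_i\pi_{i,\alpha_i}$. Multiplying (5) by $\lambda_i$ and summing gives $\Theta\pi\ge|\Theta|-\epsilon/2$.

Since $\log(1/\alpha_{i-1})=O(\log^2(1/\alpha_i))$, both $\deg\pi$ and $\log\|\pi\|_1$ are $O(L_0^{2^m})$. Any $|\zeta|\le\epsilon/(2\|\pi\|_1)$ costs at most a further $\epsilon/2$. This proves the lemma for $m\ge3$.

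**Step 4: two pieces.** It suffices to treat $\Theta=\min(b_1,b_2)$. The maximum follows by using $-\pi(-b)$, and a single coordinate follows by repeating it.

Take $\alpha=\epsilon/4$, so that $\eta=\alpha^3/4$, and let $|\zeta|\le\eta/2$. For $i=1$, only cases (i) and (ii) occur. In case (i), $\Theta+\zeta$ has the sign of $\Theta$ and at least half its magnitude. In case (ii), $(\Theta+\zeta)\pi_{1,\alpha}\ge-3\eta/2$. In both cases,
$$
(\Theta+\zeta)\,\pi_{1,\alpha}\ge(d_1-\alpha)/2 .
$$
For the minimum we have $2d_1-\Theta\ge|\Theta|$. Hence $\pi=4\pi_{1,\alpha}-1$ satisfies
$$
(\Theta+\zeta)\pi\ge|\Theta|-2\alpha-\eta/2\ge|\Theta|-\epsilon .
$$
Its degree is $O(L_0)$, and $\log\|\pi\|_1=O(L_0^2)$. ∎

### A.3 The IID Setting

We first prove Theorem 5 for ideal pairs. Fix $j$ and define the decoding vector
$$
v(x)=\frac B{\sqrt T}\big(\omega_t(x)\,(\Lambda^{-1}f_t)_j\big)_{t\le T}.
$$
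We have $\frac1T\sum_t(\Lambda^{-1}f_t)_j^2=(\Lambda^{-1})_{jj}\le B$, and $|\omega_t|\le2B$. Hence $\|v(x)\|\le2B^{5/2}$. Also $v(x)=V\psi(x)$ for an operator with $\|V\|_F\le B^{3/2}R$.

Since $\frac1T\sum_t(\Lambda^{-1}f_t)_j\,\mu_t=h_j$ and $|\mu_t|\le1$,
$$
|\langle v(x),g(x)\rangle-h_j(x)|=\Big|\frac1T\sum_t(\omega_t\rho_t-1)(\Lambda^{-1}f_t)_j\,\mu_t\Big|\le\delta\sqrt B. \tag{6}
$$

Set $\hat h_j(x)=\langle v(x),U\phi(x)\rangle$. This is a linear functional of $\Phi(x)$ with norm at most $\sqrt2\|V\|_F\le B^2R$, so it is admissible in Definition 1.

Let $B_1=3B^3$ and $b_l=(\hat h_j-\ell_{jl})/B_1$. Then $b\in[-1,1]^m$. Exchanging $\max$ and $\min$ in the definition of $h_j$ gives a lattice function $\Theta$ with $\Theta(b)=(\hat h_j-h_j)/B_1$. By (6),
$$
\langle v/B_1,\ U\phi-g\rangle=\Theta(b)+\zeta,\qquad|\zeta|\le\delta .
$$
Apply Lemma 4 with $\epsilon=\varepsilon/(36B^7)$. For large enough $C_m$, the condition $\delta\le e^{-L}$ puts $\zeta$ in the permitted range. Therefore
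$$
\mathbb E_x|\Theta(b)|\le\epsilon+\mathbb E_x\big[\langle v/B_1,\ U\phi-g\rangle\,\pi(b)\big]. \tag{7}
$$

Each $b_l$ is a linear functional of $\Phi$ with norm at most $R$. Likewise, $v/B_1$ is a linear image of $\Phi$ with Hilbert–Schmidt norm at most $R$. A monomial of degree $i$ in $\pi$ thus pairs a tensor of norm at most $R^{i+1}$ with
$$
\mathbb E_x\big[(U\phi-g)\otimes\Phi^{\otimes(i+1)}\big].
$$
Up to sign, this expectation is $2^{(i+2)/2}$ times a block of $\Gamma$. The last term of (7) is therefore at most $W\|\Gamma\|_F$, where $W$ is the maximum over $j$ of $\|\pi\|_1(2R)^{\deg\pi+1}$.

Now use $(\hat h_j-h_j)^2\le B_1^2|\Theta(b)|$, sum over $j\le r\le B$, and apply Proposition 3:
$$
\mathbb E\,\mathrm{err}(\Phi)\le9B^7\big(\epsilon+11W/\sqrt S\big).
$$
By Lemma 4, $W\le(BR/\varepsilon)^{O(\log^{a_m}(B/\varepsilon))}$. For large enough $C_m$, the right side is at most $\varepsilon/2$.

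When $\omega_t=1$, the vector $v$ is constant and $\|v\|\le B^{3/2}$. Gradient descent from zero keeps the range of $\hat A$ inside that of $\hat C$. These two facts give Remark 3.

### A.4 The Non-IID Setting

The algorithm draws $Q=nS=S^{13}$ pairs, and each task holds $\lfloor N/2\tau\rfloor\ge N/4\tau$ pairs. If this number is at least $Q$, no task runs out. Otherwise $T\ge NT/(4\tau Q)\ge K/(4Q)$. The probability that any task is chosen twice is then at most $Q^2/T\le4Q^3/K\le4/S$.

Now condition on a sequence of task indices that exhausts no task. Any $u$ examples spaced $\tau$ apart in one trajectory are within total variation $(u-1)\beta(\tau)$ of independent examples. This follows by replacing them one at a time, starting from the last [36]. So the data used are within $2Q\beta(\tau)\le2/S$ of independent examples from those tasks.

The actual and ideal runs thus differ by at most $6/S$ in total variation. Since $\mathrm{err}(\Phi)\le rB^2\le B^3$ always,
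$$
\mathbb E\,\mathrm{err}(\Phi)\le\varepsilon/2+6B^3/S\le\varepsilon .
$$
This proves Theorem 5. ∎

### A.5 Transfer Learning (Corollary 6)

Let $\theta_j$ attain the infima in Definition 1, and put $\theta_0=\sum_j(f_0)_j\theta_j$. Then $\|\theta_0\|\le W_0:=B^3R$. By Cauchy–Schwarz,
$$
\mathbb E_{P_0}\big(\langle\theta_0,\Phi\rangle-f_0^\top h\big)^2\le B\,\mathrm{err}(\Phi).
$$
On the ball of radius $W_0$, stochastic gradients of the square loss have second moment at most $4(W_0+1)^2$. The standard bound for averaged projected stochastic gradient descent gives excess risk at most $2W_0(W_0+1)/\sqrt{N'}\le4W_0^2/\sqrt{N'}$ relative to $\theta_0$. ∎

## B Hardness under Rough Shift (Theorem 2)

Notation in this appendix is local. Each task will be a high-frequency function of a hidden projection, plus a small term that supplies the missing diversity. The shift cancels all low frequencies exactly, and what remains can be simulated from LWE samples.

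For a 1-periodic function, let $\|\cdot\|_A$ be the sum of the absolute values of its Fourier coefficients. This norm is submultiplicative and dominates the supremum norm. Put $k_0=4d^2$, and let $\Pi$ keep the frequencies $|k|<k_0$.

### B.1 The Instances

**Covariates.** Let $P$ be $\mathcal N(0,I_d)$ conditioned on $\|x\|_\infty\le\sqrt d$. The learner sees $x/d$, which lies in the unit ball. For a nonzero $s\in\{0,1\}^d$, put
$$
z=\frac12+\frac{\langle s,x\rangle}{4d^{3/2}}\in\Big[\frac14,\frac34\Big].
$$
For $w\ge\sqrt d$, Poisson summation and Gaussian tail bounds show that $wx \bmod 1$ is within $2^{-\Omega(d)}$ of uniform in total variation. Consequently,
$$
|\mathbb E_Pe^{2\pi ikz}|\le2^{-\Omega(d)}\qquad\text{for all }|k|\ge k_0. \tag{8}
$$

**Features.** For $0\le j<r$, let
$$
h_j=\max\{0,\min\{1+rz-j,\ 1-rz+j\}\}.
$$
On the support, $f^\top h$ is the periodic piecewise-linear interpolant of the values $f_j$ at the knots $j/r$. For $|k|<r/2$, the interpolant of $\cos(2\pi kz+\varphi)$ is
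$$
u_{k,\varphi}(z)=\sum_{l\in\mathbb Z}\mathrm{sinc}^2(k/r+l)\cos\big(2\pi(k+lr)z+\varphi\big), \tag{9}
$$
where $\mathrm{sinc}(v)=\sin(\pi v)/(\pi v)$. This holds because the unit hat function has Fourier transform $\mathrm{sinc}^2$. The weights in (9) sum to one, so $\|u_{k,\varphi}\|_A\le1$.

**Heads.** Split the integers $|k|<r/2$ into
$$
\mathcal C=\{k:\mathrm{dist}(2k,r\mathbb Z)\ge4k_0\}
$$
and its complement $\mathcal L$. Since $r$ is odd, $|\mathcal L|=8k_0-1$. Put $\alpha=\sqrt{|\mathcal L|/|\mathcal C|}$, so that $\alpha\le6d/\sqrt r\le0.006$.

There is one task for each $k\in\mathcal C$, $k'\in\mathcal L$ and $\varphi,\varphi'\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}$. Its head and regression function are
$$
(f_t)_j=\tfrac14\big[\cos(2\pi kj/r+\varphi)+\alpha\cos(2\pi k'j/r+\varphi')\big],\qquad \mu_t=\tfrac14(u+\alpha u'),
$$
where $u=u_{k,\varphi}$ and $u'=u_{k',\varphi'}$. Averaging over the phases, and using $\alpha^2/|\mathcal L|=1/|\mathcal C|$, gives
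$$
\Lambda_{jj'}=\frac1{32|\mathcal C|}\sum_{|k|<r/2}\cos\frac{2\pi k(j-j')}r=\frac r{32|\mathcal C|}\mathbf 1\{j=j'\}.
$$

**Shifts.** Fix a task. Let $c(z)=\cos(2\pi kz+\varphi)$ and $w_0=\mathrm{sinc}^2(k/r)\ge4/\pi^2$. By (9) and the definition of $\mathcal C$:

- all frequencies of $u$ and $c$ have magnitude at least $2k_0$;
- all frequencies of $cu-w_0/2$ have magnitude at least $4k_0$.

For a real trigonometric polynomial $p=\Pi p$, put $\varrho=1+pc$. Then $\Pi(\varrho-1)=0$ and
$$
4\,\Pi(\varrho\mu_t)=\frac{w_0}2\,p+\alpha\,\Pi\big((1+pc)u'\big).
$$
The affine map $p\mapsto-(2\alpha/w_0)\,\Pi((1+pc)u')$ is a $5\alpha$-contraction in $\|\cdot\|_A$. Its fixed point satisfies $\|p\|_A\le6\alpha\le0.36\,\delta$. It solves an explicit linear system that does not involve $s$. For this choice, write $\varrho_t=1+pc$. Then
$$
\Pi(\varrho_t-1)=0,\qquad\Pi(\varrho_t\mu_t)=0. \tag{10}
$$

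Define $dP_t\propto\varrho_t(z)\,dP$, and draw $y\in\{\pm1\}$ with conditional mean $\mu_t$. By (8), the normalizing constant is $1\pm\delta2^{-\Omega(d)}$. Since $|\varrho_t-1|\le0.36\,\delta$ and $\delta\le0.1$, it follows that $|dP_t/d\bar P-1|\le\delta$. This proves item 1.

**Signal strength.** By (8), $\mathbb E_P[cu]=w_0/2+o(1)$ and $\mathbb E_Pc^2=\frac12+o(1)$. Cauchy–Schwarz gives $\|u\|_{L^2(P)}\ge0.28$. Hence
$$
\mathbb E_{P_t}\mu_t^2\ge0.96\,(0.28-0.006)^2/16\ge0.004. \tag{11}
$$

**ReLU form.** Let $\tilde h_j=\max(0,rz-j+1)$ for $0\le j<r$. On the support, $\tilde h=Eh$ with $E_{ji}=\max(0,i-j+1)$. This matrix is unit triangular and $\|E\|\le r^2$. The heads $E^{-\top}f_t$ give the same tasks, and their diversity matrix is at least $I_r/(32r^4)$.

### B.2 Simulation from LWE

**Moving to the torus.** Given an LWE sample $(a,b)$, set $a'=a/q+\xi \bmod 1$. The coordinates of $\xi$ are independent and have the Fejér density $F$, whose Fourier coefficients are $\hat F(k)=\max(0,1-|k|/(q-1))$. For $\sigma\in\{0,1\}$,
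$$
\frac1q\sum_{j\in\mathbb Z_q}e^{2\pi i\sigma j/q}F(v-j/q)=\sum_{k\equiv\sigma\ (\mathrm{mod}\ q)}\hat F(k)e^{2\pi ikv}=\hat F(\sigma)e^{2\pi i\sigma v}.
$$
The case $\sigma=0$ shows that $a'$ is uniform on the torus. Multiplying over coordinates gives
$$
\mathbb E\big[e^{2\pi ib/q}\mid a'\big]=\gamma\,e^{2\pi i\langle s,a'\rangle},\qquad
\gamma=\mathbb E\cos\frac{2\pi e}q\cdot\Big(1-\frac1{q-1}\Big)^{\|s\|_1}\ge\frac12. \tag{12}
$$
For now, suppose that $\|s\|_1$, and hence $\gamma$, is known.

**Generating an example.** Relative to $P$ times the uniform law on $\{\pm1\}$, the density of $(x,y)$ in task $t$ is proportional to $1+G_y(z)$, where
$$
G_y=\varrho_t-1+y\varrho_t\mu_t .
$$
We have $\|G_y\|_A\le0.036+1.036\cdot1.006/4<\gamma$. By (10), we may write
$$
G_y(z)=\sum_{k\ge k_0}g_k\cos(2\pi kz+\vartheta_k),\qquad g_k\ge0,\quad\sum_kg_k\le\gamma ,
$$
with coefficients that depend on $(t,y)$ but not on $s$. Repeat the following until an example is accepted.

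1. Draw $y$ uniformly, and choose $k$ with probability $g_k/\gamma$. With the remaining probability, draw $x\sim P$, accept with probability $\frac12$, and skip the other steps.
2. Put $w=k/(4d^{3/2})\ge\sqrt d$. Take a fresh $(a',b)$, and draw $x\sim\mathcal N(0,I_d)$ conditioned on $wx\equiv a' \pmod 1$. This is a product of one-dimensional discrete Gaussians.
3. Accept $(x,y)$ with probability $\frac12\big(1+\cos(2\pi b/q+\pi k+\vartheta_k)\big)$.

Up to total variation $2^{-\Omega(d)}$, Step 2 is the same as drawing $x\sim P$, setting $a'=wx \bmod 1$, and drawing $b$ given $a'$. In that experiment, (12) gives acceptance probability $\frac12(1+\gamma\cos(2\pi kz+\vartheta_k))$ conditional on $(x,y,k)$. Averaging over Step 1 gives $\frac12(1+G_y(z))$. Accepted examples therefore follow the law of task $t$, up to error $2^{-\Omega(d)}$.

By (9), $\sum_{k>J}g_k=O(r/J)$. Truncating at $J=\mathrm{poly}(\mathcal T,r)$, and computing to finite precision, gives a simulator that runs in time $\mathrm{poly}(\mathcal T,r)$. These approximations add $o(1)$ total variation error over all examples used.

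If instead $b$ is uniform and independent of $a$, the acceptance probability is always $\frac12$. Then $y$ is uniform and independent of $x$, up to the same errors.

### B.3 The Distinguisher

We may assume $\mathcal T\le2^{cd}$ for a small constant $c>0$. Otherwise, exhaustive search over $s$ already takes time $\mathrm{poly}(\mathcal T)$. The total simulation error is then $o(1)$. The event $s=0$ has negligible probability.

For each guess of $\|s\|_1\in\{1,\dots,d\}$, run the learner on simulated data, enforcing the time limit $\mathcal T$. Clip its predictor to $[-1,1]$. Estimate $\mathbb E[y\hat\mu(x)]$ to within $5\cdot10^{-4}$, with failure probability $o(1/d)$, from $O(\log d)$ fresh simulated examples of task 1. Answer "LWE" if any estimate exceeds $10^{-3}$.

For uniform samples, every correlation is $o(1)$, so this answer has probability $o(1)$. For LWE samples and the correct guess, the learner succeeds with probability $\frac23-o(1)$. In that case (11) gives, with norms in $L^2(P_1)$,
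$$
\mathbb E[y\hat\mu]\ge\|\mu_1\|\big(\|\mu_1\|-\|\hat\mu-\mu_1\|\big)\ge\tfrac12\|\mu_1\|^2\ge0.002 .
$$
The distinguisher therefore has advantage $\frac23-o(1)$, which proves item 2. ∎
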